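# Analytical Characterization of Conflict Misses for CNNs and Other Three-Reference Loop Nests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analytical tile optimizers and I/O lower bounds for convolutional neural networks (CNNs) usually assume a fully associative cache. Real caches are set-associative, and their conflict misses depend on the array strides. This paper determines the number of misses of the best iteration order on such a cache. It covers every rectangular, freely reorderable loop nest with three affine references, for arrays kept in place and modulo-indexed caches with at least three ways.

For one cache, we give a formula for the optimum that is tight up to a factor depending only on the loop depth, for all loop bounds, strides and cache dimensions. For $L$ caches with a common line size, finitely many linear programs describe all achievable combinations of miss counts, up to a factor $O(\log^{3L}F)$ for $F$ iterations. The upper bounds are attained under LRU. On some layouts every rectangular tiling is polynomially suboptimal, and on others no order is near-optimal for two levels at once. When the numbers of loops and references are unrestricted, even the optimal miss exponent is undecidable.

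## 1 INTRODUCTION

A CNN layer executes the update

$$Out[n,k,h,w]\mathrel{+}=In[n,c,h+r,w+s]\cdot Ker[k,c,r,s]$$

over a seven-dimensional box, in any order. Li, Xu, Sukumaran-Rajam, Rountev and Sadayappan [1] showed how to choose a multi-level tiling for this computation analytically, by minimizing the largest bandwidth-scaled data volume in the hierarchy. Their model is fully associative. They report layers on which conflict misses spoil the selected code, and they recover performance by running several candidates.

This leaves a basic question open. Given the actual sets, ways, lines and array layout, how many misses are unavoidable, and which order achieves that number? Earlier work approaches the question from three sides.

**Bounds over all orders:** I/O lower bounds and matching tilings are known for matrix multiplication, CNNs and broad classes of loop nests [2–6]. They assume full associativity, so they cannot tell a good layout from a bad one.

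**Models of a given order:** Interference models and cache miss equations [7–9] count the conflicts of a specified loop order. They do not determine the best order.

**Conflict-avoiding tiles:** Tiles can be fitted to the lattice of conflicting addresses [10, 11]. The guarantee in [10] concerns stencils, compares against a fully associative bound, and requires a lattice without very short vectors.

We treat all orders and all strides together. The main idea is to compare how long the three lines used by an iteration stay in the cache. This ranks the references, and each ranking imposes a few constraints that turn out to be sufficient.

**Contributions:** In the model of Sec. 2.1, we prove the following.

- The minimum number of misses of a three-reference nest is given, up to a constant factor, by an explicit formula with six cases (Theorem 1). This includes CNNs with any stride and dilation, and all contractions of two tensors.
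- For $L$ levels, $(3L)!$ linear programs solve the bottleneck problem of [1] over all orders and with conflicts included, up to a polylogarithmic factor (Theorem 2).
- Rectangular tiling can lose a factor $\Omega(\sqrt{S/a})$ on a cache with $S$ sets and $a$ ways. Two cache levels can be polynomially incompatible. Both happen already for matrix multiplication (Sec. 8).
- With arbitrarily many loops and references, it is undecidable whether the optimal miss exponent equals that of the compulsory misses (Theorem 3).

## 2 OVERVIEW

### 2.1 Machine Model

The iteration space is a box $D=\prod_{i=1}^d\{0,\dots,N_i-1\}$ with $F=|D|\ge2$ points. Iteration $x$ accesses three integer addresses $\beta_j+\langle s_j,x\rangle$, for $j=1,2,3$. The vectors $s_j\in\mathbb Z^d$ encode subscripts, layouts and padding.

A cache has $S$ sets, $a\ge3$ ways, and lines of $b$ words. Reference $j$ uses the line

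$$\lambda_j(x)=\lfloor(\beta_j+\langle s_j,x\rangle)/b\rfloor,$$

which can be held only in set $\lambda_j(x)\bmod S$. The cache starts empty, and an iteration runs only when its lines are present. Arrays are not copied to other addresses.

A *schedule* is any ordering of $D$. Its cost $Q$ is the number of line loads under the best replacement decisions, and $Q^*$ is the minimum over all schedules. Write-backs at most double the traffic and are not counted.

A hierarchy has $L$ caches with parameters $(S_l,a_l)$ and a common line size $b$. The cost of a schedule on cache $l$ is $Q_l$. In an inclusive hierarchy, level $l$ performs at least $Q_l$ loads.

Outside Sec. 9, hidden constants depend only on $d$ and $L$. Logarithms are in base 2, and $u^+=\max(u,0)$.

### 2.2 Key Ideas

We first explain the argument informally for $C[i,j]\mathrel{+}=A[i,k]B[k,j]$ with $b=1$. Suppose that elements of $A$ stay in the cache for the shortest time and elements of $C$ for the longest, and that each load is to be used $R$ times.

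While one element of $A$ is used $R$ times, the cache must hold about $R$ elements from a row of $B$ and from a row of $C$. While one element of $B$ is used $R$ times, it must hold about $R$ elements from a column of $C$, and about $R^2$ elements of $C$ in all. Each group has to fit in the sets that its row, column or array can reach. This gives four upper bounds on $R$, and the six rankings of the arrays give six such systems.

To attain the bounds, we need rows and columns that spread evenly over the reachable sets. Consecutive indices may fail to do so, but indices selected by a random linear hash succeed.

Convolution and cache lines add two complications. A displacement can preserve two of the three lines at once, and displacements that preserve different lines can sum to zero. The next section sets up the notation for both.

## 3 DISPLACEMENT SETS

Let $G=D-D$, and define

$$K_j=\{v\in G:|\langle s_j,v\rangle|<b\},\qquad P_j=\{v\in G:\operatorname{dist}(\langle s_j,v\rangle,Sb\mathbb Z)<b\}.$$

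Two iterations at which reference $j$ uses the same line differ by an element of $K_j$. If it uses the same set, they differ by an element of $P_j\supseteq K_j$. Conversely, reference $j$ reaches at most three lines on a translate of $K_j$, and at most three sets on a translate of $P_j$.

For $\{i,j,k\}=\{1,2,3\}$, put

$$K_{ij}=K_i\cap K_j,\qquad K_0=K_1\cap K_2\cap K_3,\qquad Z_k=K_k\cap(K_i+K_j).$$

Note that $K_{ik}\subseteq Z_k$ and $Z_j\subseteq Z_i+K_k$.

These sets behave like subspaces, up to constant factors. A *progression* is a set $A=\varphi(B\cap\Gamma)$, where $\Gamma$ is a lattice of rank $O(1)$, $B$ is an origin-symmetric convex body in its span, and $\varphi:\Gamma\to\mathbb Z^n$ is a homomorphism. Its dilate is $A^{(c)}=\varphi(cB\cap\Gamma)$, so $A+A\subseteq A^{(2)}$.

The sets $G$, $K_j$ and $P_j$ are progressions. To see this, replace each strict integer bound $<u$ by $\le u-\frac12$. For $P_j$, add one coordinate for the multiple of $Sb$.

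Write $X\preceq A$ if $O(1)$ translates of $A$ cover $X$. The following covering facts are standard in additive combinatorics [17].

**Lemma 1.** *Let $A,A',T$ be progressions.*

*(a) Sums, products, intersections and homomorphic images of progressions are progressions. For constant $c$, $A^{(c)}\preceq A$.*

*(b) If $X\preceq A$ and $X\preceq A'$, then $X\preceq A\cap A'$.*

*(c) The least number of translates of $T$ covering $A$ is within a constant factor of both $|A|/|A\cap T|$ and $|A+T|/|T|$.*

*(d) If $A\subseteq A'$, then $A'\cap(A+T)\preceq A+(A'\cap T)$.*

*(e) Let $\varphi$ be a homomorphism, and suppose that covering $\varphi(A)$ requires $m$ translates of $T$. Then $O(|A|/m)$ points $v\in A+A$ have $\varphi(v)\in T+T$.*

*Proof.* (a) Use the product of the lattices and of the bodies. For an intersection, restrict to the sublattice on which the two homomorphisms agree. With this presentation, $(A\cap A')^{(c)}=A^{(c)}\cap A'^{(c)}$.

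For the dilate, take a maximal subset of $cB\cap\Gamma$ whose nonzero differences lie outside $B$. It has $O(1)$ points by volume. The corresponding translates of $B\cap\Gamma$ cover $cB\cap\Gamma$.

(b) Differences of points of $(x+A)\cap(x'+A')$ lie in $(A\cap A')^{(2)}$.

(c) Choose a maximal $Y\subseteq A$ such that the sets $y+T$ are disjoint. Then $A\subseteq Y+T+T$, so the covering number is $O(|A+T|/|T|)$. By (b), it is $\Omega(|A|/|A\cap T|)$.

Now fix a decomposition $w=u+t$ of each $w\in A+T$. The map $(w,v)\mapsto(u+v,t-v)$ is injective on $(A+T)\times(A\cap T)$. Hence $|A+T||A\cap T|\le|A+A||T+T|=O(|A||T|)$.

(d) If $u+t\in A'$ with $u\in A$ and $t\in T$, then $t\in(A'+A')\cap T\preceq A'\cap T$.

(e) Choose a maximal $Y\subseteq A$ such that the sets $\varphi(y)+T+T$ are disjoint. Then $|Y|=\Omega(m)$. The translates by $Y$ of the set in question are disjoint subsets of $A^{(3)}$. ∎

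We use the logarithmic notation

$$\dim A=\log|A|,\qquad (A\mid T)=\log\frac{|A|}{|A\cap T|}.$$

The signs $\lesssim$ and $\approx$ allow an *additive* error $O(1)$. By Lemma 1(c), and up to such errors, $(A\mid T)$ increases with $A$ and decreases with $T$ under $\preceq$. Moreover,

$$(A\mid T)\approx\dim(A+T)-\dim T,\qquad (A+A'\mid T)\approx(A\mid T)+(A'\mid A+T).\tag{1}$$

Finally, the *usable capacity* of $A$ for reference $j$ is

$$c_j(A)=a\,\frac{|A|}{|A\cap P_j|},\qquad \gamma_j(A)=\log c_j(A).$$

On any $X\preceq A$, reference $j$ reaches $O(c_j(A)/a)$ sets. Since $K_j\subseteq P_j$, we have $\gamma_j(A+K_j)\approx\gamma_j(A)$. In particular, $\gamma_k(Z_i)\approx\gamma_k(Z_j)$.

## 4 ANALYTICAL MODELING FOR A SINGLE CACHE

Define

$$n_{12}=\min\{|K_{12}|,\ |K_0|\,c_3(K_{12})\},\qquad n_{13}=\min\{|K_{13}|,\ |K_0|\,c_2(K_{13})\},$$

$$n(A)=\min\{|A|,\ n_{12}\,c_2(A),\ n_{13}\,c_3(A)\},$$

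$$R_{123}=\min\Big\{n(K_1),\ |K_2|,\ |K_{23}|\,c_3(K_2),\ |K_3|,\ \sqrt{|K_{23}|\,n(Z_1)\,c_3(K_1+K_2)}\Big\}.\tag{2}$$

Let $R$ be the largest value of (2) over the six ways to number the references.

**Theorem 1.** *For every three-reference nest and every cache as in Sec. 2.1,*

$$Q^*=\Theta(F/R),$$

*with constants depending only on $d$. The upper bound holds under LRU replacement.*

Every cardinality in (2) counts a projection of the integer points of a polytope of dimension $O(d)$. For fixed $d$, such counts are computable in time polynomial in the bit length of the input [18].

We prove the lower bound here and the upper bound in Sec. 7.

### 4.1 Residencies

Each load begins a *residency* of a line, which lasts until the line is evicted. Time is measured in iterations. The *span* of a residency is the interval from its first use to its last, inclusive. Let $\ell_j(x)$ be the length of the span serving reference $j$ at iteration $x$.

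**Lemma 2.** *Fix a cache set and a time interval of length at most $m$. At most $2a$ residencies in that set have spans that meet the interval and have length at least $m$.*

*Proof.* Each such span contains an endpoint of the interval, and the set holds at most $a$ lines at a time. ∎

### 4.2 The Lower Bound

Fix a schedule with $Q$ loads. After renumbering the references, the set

$$D'=\{x:\ell_1(x)\le\ell_2(x)\le\ell_3(x)\}$$

has at least $F/6$ points. A *$j$-class* consists of the points of $D'$ at which a given residency serves reference $j$. For each $j$ there are at most $Q$ classes. Lemma 2 gives the following rule.

> (∗) Suppose that $X\subseteq D'$ is executed within $O(1)$ intervals of length $m$, that $\ell_j\ge m$ on $X$, and that $X\preceq A$. Then $X$ meets $O(c_j(A))$ $j$-classes.

**Class sizes:** A 1-class, a 2-class and a 3-class share at most $|K_0|$ points. The intersection of a 1-class and a 2-class lies in a translate of $K_{12}$. By (∗), applied to the span of the 1-class, it meets $O(c_3(K_{12}))$ 3-classes. It therefore has $O(n_{12})$ points. In the same way, a 1-class and a 3-class share $O(n_{13})$ points.

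Applying (∗) to a whole 1-class, with $j=2$ and with $j=3$, shows that it has $O(n(K_1))$ points. A 2-class has at most $|K_2|$ points, and by (∗) it has $O(|K_{23}|c_3(K_2))$ points. A 3-class has at most $|K_3|$ points. Thus $F/Q$ is at most a constant times each of the first four terms of (2).

**Pairs:** Consider ordered pairs $(x,y)$ in a common 1-class with $\ell_2(x)\le\ell_2(y)$. By Cauchy–Schwarz, there are at least $|D'|^2/(2Q)$ of them.

Fix the 2-class $C_2$ of $x$, and let its span have length $m$. All the relevant $x$ and $y$ are executed within an interval of length $3m$, and all have $\ell_3\ge\ell_2\ge m$. The points $y$ lie in a translate of $K_1+K_2$. By (∗), there are $O(c_3(K_1+K_2))$ choices for the 3-class $C_3$ of $y$.

Fix $C_3$ too. For any two remaining pairs,

$$(y-x)-(y'-x')\in(K_1+K_1)\cap(K_2+K_3)\preceq Z_1.$$

So the differences $y-x$ form a set $\preceq Z_1$. We count the remaining pairs in three ways.

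1. For a given difference, $x$ is confined to a translate of $K_{23}$. This gives $O(|K_{23}||Z_1|)$ pairs.
2. The points $y$ form a set $\preceq K_2+Z_1$, so they meet $O(c_2(Z_1))$ 2-classes. Each of these shares at most $|K_{23}|$ points with $C_3$. Given $y$, there are $O(n_{12})$ choices of $x$.
3. The points $x$ form a set $\preceq K_3+Z_1$, so they meet $O(c_3(Z_1))$ 3-classes. Each of these shares at most $|K_{23}|$ points with $C_2$. Given $x$, there are $O(n_{13})$ choices of $y$.

Hence $O(|K_{23}|n(Z_1))$ pairs remain. Altogether,

$$|D'|^2/(2Q)=O\big(Q\,c_3(K_1+K_2)\,|K_{23}|\,n(Z_1)\big).$$

This bounds $F/Q$ by a constant times the last term of (2), and proves $Q=\Omega(F/R)$. ∎

## 5 MULTI-LEVEL OPTIMIZATION

### 5.1 The Linear Programs

Fix an ordering of the $3L$ pairs $(k,l)$, where $k$ is a reference and $l$ is a level. The ordering represents increasing residency length.

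The program for this ordering has a real variable $r_l$ for each level, representing the logarithm of the reuse per load. It also has a vector

$$t^p=(e_1,e_2,e_3,z_1,z_2,z_3,f_1,f_2,f_3)$$

for each position $p=1,\dots,3L$. For $\{i,j,k\}=\{1,2,3\}$, the coordinates $e_k,z_k,f_k$ are logarithmic tile sizes along $K_{ij},Z_k,K_k$ respectively.

**Nesting:** We require $0\le t^1\le\dots\le t^{3L}$ coordinatewise. At every position, and for every $k$,

$$e_k\le\dim K_{ij}-\dim K_0,\qquad z_k\le\dim Z_k,\qquad f_k\le\dim K_k.\tag{3}$$

**Reuse:** At the position of $(k,l)$,

$$r_l\le\min\{\dim K_0+e_i+e_j+z_k+f_k,\ \ \dim Z_k+f_k,\ \ \dim K_k\}.\tag{4}$$

**Capacity:** At the position of $(k,l)$, let $z=\max(z_i,z_j)$ and compute $\gamma_k$ for cache $l$. For both ways of naming the other two references $i,j$,

$$\begin{aligned}e_k&\le\gamma_k(K_{ij}),& e_k+z&\le\gamma_k(Z_i),\\ e_k+z+f_i&\le\gamma_k(K_i),\qquad& e_k+z+f_i+f_j&\le\gamma_k(K_i+K_j).\end{aligned}\tag{5}$$

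Expanding the minimum and maximum gives a linear program in $28L$ variables.

The schedules we construct have a short description. A *digit* is a function $\lambda\mapsto\lfloor\rho\lambda\rfloor\bmod q$, with $\rho$ rational and $q$ a positive integer. A *digit schedule* sorts the iterations lexicographically by $O(1)$ digits, each applied to one of $\lambda_1(x),\lambda_2(x),\lambda_3(x)$. Ties are broken arbitrarily.

**Theorem 2.** *Consider a three-reference nest and a hierarchy as in Sec. 2.1.*

*(a) For every feasible point of any of the $(3L)!$ programs, some digit schedule incurs $O(F/2^{r_l})$ LRU misses at every level $l$ simultaneously.*

*(b) For every schedule, one of the programs has a feasible point such that $F/2^{r_l}=O(Q_l\log^{3L}F)$ for every $l$.*

Given bandwidths $BW_l$, minimize $\max_l(-r_l-\log BW_l)$ in each program and keep the best solution. The resulting schedule minimizes $\max_l Q_l/BW_l$ over all schedules, within a factor $O(\log^{3L}F)$.

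It suffices to verify (3)–(5) up to an additive constant $C$. Indeed, the right sides of (3) and (5) are nonnegative. Replacing each tile coordinate $u$ by $(u-C)^+$ and each $r_l$ by $r_l-5C$ therefore restores exact feasibility.

### 5.2 From a Schedule to a Feasible Point

We prove Theorem 2(b).

**Windows:** Each iteration has $3L$ span lengths. Choose a set $D'$ of at least $F/\log^{3L}(2F)$ iterations on which the integer parts of their logarithms are fixed. Order the pairs $(k,l)$ so that these integers satisfy $\mu_1\le\dots\le\mu_{3L}$.

Let $X$ be uniform on $D'$. Let $\omega_p$ be the aligned time window of length $2^{\mu_p}$ in which $X$ is executed. Then $\omega_p$ determines $\omega_{p+1}$.

Suppose position $p$ holds $(k,l)$, and write $\omega=\omega_p$. Each relevant span meets at most three windows and is at least as long as a window. With $H$ denoting Shannon entropy, counting and Lemma 2 give

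$$H(X\mid\lambda_k(X),\omega)\ge\log\frac{|D'|}{3Q_l}=:r_l,\tag{6}$$

$$H(\lambda_k(X)\mid\lambda_k(X)\bmod S_l,\ \omega)\le\log(2a_l).\tag{7}$$

**Cells:** For a progression $A$, choose a maximal $Y\subseteq D$ such that the sets $y+A$ are disjoint. Assign each $x\in D$ to a point $y\in Y$ with $x\in y+A+A$. Each resulting cell is $\preceq A$. By packing, each translate of $A$ meets $O(1)$ cells.

Let $[A]$ be the cell containing $X$. Lemma 1(c) gives $H([A]\mid[B])\lesssim(B\mid A)$. Also, $[K_k]$ has entropy $O(1)$ given $\lambda_k(X)$. Define

$$\eta(A,B)=H([A]\mid[B],\omega).$$

We need two rules:

$$\eta(A,B)\lesssim\eta(A',B')\quad\text{if }B\preceq B'\text{ and }A'\cap B\preceq A,\tag{8}$$

$$\eta(A,B)+\eta(B,C)\approx\eta(A,C)\quad\text{if }A\preceq B\preceq C.\tag{9}$$

For (8), the pair $([A'],[B])$ leaves $O(1)$ possibilities for $[A]$ by Lemma 1(b), and $[B]$ leaves $O(1)$ possibilities for $[B']$. For (9), apply the chain rule to $H([A],[B]\mid[C],\omega)$.

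**Tile sizes:** At each position, and for all three indices $k$, set

$$e_k=\eta(K_k,K_k+K_{ij}),\qquad z_k=\eta(K_{ik}+K_{jk},Z_k),\qquad f_k=\eta(Z_k,K_k).$$

These quantities are nondecreasing in $p$, because the windows become coarser. They satisfy (3) up to $O(1)$.

**Reuse:** Return to the position of $(k,l)$, and put $A=K_{ik}+K_{jk}$. By (6),

$$r_l\lesssim H(X\mid[K_k],\omega)\le f_k+H(X\mid[Z_k],\omega)\le f_k+z_k+H(X\mid[A],\omega).$$

The first entropy is $\lesssim\dim K_k$, and the second is $\lesssim\dim Z_k$. The cells $[K_1],[K_2],[K_3]$ confine $X$ to $O(|K_0|)$ points. The third entropy is therefore

$$\lesssim\dim K_0+\eta(K_i,A)+\eta(K_j,A)+\eta(K_k,A)\lesssim\dim K_0+e_i+e_j,$$

by (8) and $A\preceq K_k$. This proves (4) up to $O(1)$.

**Capacity:** Consider the chain

$$B_0=K_k,\quad B_1=K_k+K_{ij},\quad B_2=K_k+Z_i,\quad B_3=K_k+K_i,\quad B_4=K_k+K_i+K_j.$$

Lemma 1(d) gives $B_1\cap Z_i\preceq K_{ij}+K_{ik}$ and $B_1\cap Z_j\preceq K_{ij}+K_{jk}$. Both $Z_i$ and $Z_j$ lie in $B_2$. We also have $B_2\cap K_i\preceq Z_i$ by Lemma 1(b), and $B_3\cap K_j=Z_j$. Rule (8) now gives

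$$e_k=\eta(B_0,B_1),\quad z\lesssim\eta(B_1,B_2),\quad f_i\lesssim\eta(B_2,B_3),\quad f_j\lesssim\eta(B_3,B_4).$$

By (9), the sum of the first $m$ of these four quantities is $\lesssim\eta(B_0,B_m)$. By (7),

$$\eta(B_0,B_m)\lesssim\log a_l+H(\lambda_k(X)\bmod S_l\mid[B_m])\lesssim\gamma_k(B_m).$$

Taking $m=1,2,3,4$ yields (5) up to $O(1)$. ∎

## 6 SCHEDULE CONSTRUCTION

We prove Theorem 2(a). Hashing provides the tile shapes, and digits turn those shapes into a schedule.

### 6.1 Hashed Tiles

Let $\|u\|_{\mathbb T}$ be the distance from $u$ to the nearest integer. For a progression $A\subseteq\mathbb Z^n$, draw $\theta$ uniformly from $[0,1]^n$. For $0\le t\le\dim A$, define

$$A[t]=\{v\in A:\|\langle\theta,v\rangle\|_{\mathbb T}\le2^t/|A|\}.$$

This is a progression with one additional lattice coordinate, and it grows with $t$. It plays the role of a generic $t$-dimensional subspace of $A$. The next lemma is the analogue of Rado's transversal formula [19].

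**Lemma 3.** *Take $O(1)$ progressions $A_i$ with independent hashes, homomorphisms $\varphi_i$ into $\mathbb Z^d$, numbers $0\le t_i\le\dim A_i$, and a progression $T$. With probability at least $1-\varepsilon$, we have $\dim A_i[t_i]\approx t_i$ for all $i$, and*

$$\Big(\sum_i\varphi_i(A_i[t_i])\Bigm| T\Big)\gtrsim\min_J\Big\{\Big(\sum_{i\in J}\varphi_i(A_i)\Bigm|T\Big)+\sum_{i\notin J}t_i\Big\}.$$

*Here $J$ ranges over all subsets of the indices, and the errors may depend on $\varepsilon$.*

*Proof.* Put $\delta_i=2^{t_i}/|A_i|$. Some arc of length $\delta_i$ contains the hash values of at least $2^{t_i}/2$ points of $A_i$. Their differences lie in $A_i[t_i]^{(2)}$, so $|A_i[t_i]|=\Omega(2^{t_i})$ always. A nonzero vector has a uniform hash modulo 1, so $\mathbb E|A_i[t_i]|\le1+2^{t_i+1}$.

Let $Y$ be the set of tuples $(v_i)$ satisfying

$$v_i\in A_i+A_i,\qquad\|\langle\theta_i,v_i\rangle\|_{\mathbb T}\le2\delta_i,\qquad\sum_i\varphi_i(v_i)\in T+T.$$

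A tuple whose nonzero entries are indexed by $J$ passes the hash conditions with probability at most $\prod_{i\in J}4\delta_i$. Applying Lemma 1(e) to $\prod_{i\in J}A_i$ and summing over $J$ gives

$$\log\mathbb E|Y|\lesssim\max_J\Big\{\sum_{i\in J}t_i-\Big(\sum_{i\in J}\varphi_i(A_i)\Bigm|T\Big)\Big\}.$$

At most $|Y|$ tuples of $\prod_iA_i[t_i]$ map into any one translate of $T$, since their differences belong to $Y$. Covering the image thus requires $\Omega(2^{\sum_i t_i}/|Y|)$ translates. Markov's inequality finishes the proof. ∎

Let

$$\mathcal Z=\{(v_1,v_2,v_3)\in K_1\times K_2\times K_3:v_1+v_2+v_3=0\}.$$

Its $k$-th projection is $\pi_k(\mathcal Z)=Z_k$. Draw seven independent hashes, one for each of $K_{12},K_{13},K_{23},\mathcal Z,K_1,K_2,K_3$. For each vector $t$ of the feasible point, define

$$U_k(t)=K_0+K_{jk}[e_i]+K_{ik}[e_j]+\pi_k(\mathcal Z[z_k])+K_k[f_k],$$

$$V(t)=U_1(t)+U_2(t)+U_3(t).$$

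These sets grow with $t$, and they satisfy $U_k(t)\preceq K_k$ and $V(t)\subseteq G^{(15)}$.

**Lemma 4.** *The hashes can be chosen so that, at the position of every pair $(k,l)$,*

$$\dim U_k\gtrsim r_l,\qquad (V\cap P_k\mid K_k)\lesssim\log a_l,$$

*where $P_k$ is computed for cache $l$.*

*Proof.* We apply Lemma 3 twice per position, with $\varepsilon=1/(12L)$. All applications then succeed together with positive probability.

First apply it to the four hashed summands of $U_k$, with $T=K_0$. Each choice of $J$ gives a candidate lower bound for $\dim U_k$, and the smallest candidate is valid. Up to $O(1)$, the candidates are as follows.

- If $J$ includes $K_k$, the candidate is at least $\dim K_k$.
- Otherwise, if $J$ includes $\mathcal Z$, it is at least $\dim Z_k+f_k$.
- Otherwise it is at least $\dim K_0+e_i+e_j+z_k+f_k$, by (3) and $K_{ik}\cap K_{jk}=K_0$.

Constraint (4) gives the first claim.

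For the second, name $i,j$ so that $z=z_i\ge z_j$. Put

$$W=K_{ij}[e_k]+\pi_i(\mathcal Z[z])+K_i[f_i]+K_j[f_j].$$

Since $\pi_j(\mathcal Z[z_j])\subseteq\pi_i(\mathcal Z[z])+K_k$, we have $W\subseteq V\preceq W+K_k$. Writing $\sigma=e_k+z+f_i+f_j$, we obtain $(V\mid K_k)\lesssim\sigma$.

By (5), any subset $J$ of these four summands has total parameter $\lesssim\log a_l+(A_J\mid P_k)$, where $A_J$ is the sum of the corresponding unhashed sets. Lemma 3 with $T=P_k$ therefore gives $(V\mid P_k)\gtrsim\sigma-\log a_l$. Finally, $(V\cap P_k\mid K_k)=(V\mid K_k)-(V\mid P_k)$. ∎

### 6.2 Digits

**Lemma 5.** *Let $E\subseteq\mathbb Z$ be a progression, let $\Lambda\subseteq\mathbb Z$ be finite, and let $h\ge1$ be an integer with $|E\cap S\mathbb Z|=O(h)$. There is a tuple $\kappa$ of $O(1)$ digits such that:*

*(i) $\kappa$ takes $O(1)$ values on each translate of $E$;*

*(ii) at most $h$ elements of $\Lambda$ share both a value of $\kappa$ and a residue modulo $S$.*

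*Proof.* Write $E=\varphi(B\cap\Gamma)$ and $\varphi(\Gamma)=g\mathbb Z$ with $g\ge0$. If $g=0$, use $\lambda\bmod q$ for a large $q$. Otherwise, let $\|\cdot\|$ be the norm with unit ball $B$.

The lattice $\ker\varphi$ has a basis $v_1,\dots,v_m$ with

$$\Big\|\sum_iu_iv_i\Big\|=\Theta\big(\max_i|u_i|\,\|v_i\|\big)\quad\text{for all real }u_i.$$

One can take an LLL-reduced basis [20] for a Euclidean norm within a constant factor of $\|\cdot\|$.

Choose $v_0$ in the rational span of $\Gamma$ with $\varphi(v_0)=g$, whose norm is at most twice the minimum over real solutions. Then $\|uv_0+v\|=\Theta(|u|\|v_0\|+\|v\|)$ for every $v$ in the span of $\ker\varphi$. Some lattice vector with image $g$ has the form $v_0+\sum_i\theta_iv_i$, with rational $\theta_i$. Hence, for an integer $u$, the shortest lattice vector with image $gu$ has norm

$$\Theta\Big(\max\big\{|u|\,\|v_0\|,\ \max_{i\ge1}\|\theta_iu\|_{\mathbb T}\,\|v_i\|\big\}\Big).\tag{10}$$

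Put $n=\lceil1/\|v_0\|\rceil$ and $q_i=\lceil\|v_i\|\rceil$. Use the digits

$$\lambda\bmod g,\qquad\lfloor\lambda/(gn)\rfloor\bmod q,\qquad\lfloor q_i\theta_i\lambda/g\rfloor\bmod q_i,$$

where $q$ is large enough that the second digit identifies no two distinct quotients on $\Lambda$. For $gu\in E$, the expression (10) is $O(1)$. This proves (i).

Conversely, suppose two elements of $\Lambda$ agree on all these digits. They differ by some $gu$ with $|u|\le n-1$ and $\|\theta_iu\|_{\mathbb T}<1/q_i$. By (10), their difference lies in $E^{(C)}$ for a constant $C$. If they also agree modulo $S$, it lies in $\Delta=E^{(C)}\cap S\mathbb Z$. Lemma 1(a), applied on the sublattice $\varphi^{-1}(S\mathbb Z)$, gives $|\Delta|=O(h)$.

Take a constant integer $q'>2|\Delta|/h$. For uniform $\theta$, the expected number of nonzero $\delta\in\Delta$ with $\|\theta\delta\|_{\mathbb T}\le1/q'$ is less than $h$. The values of $\theta$ with at most $h-1$ such elements form a nonempty open set, so one of them is rational. Appending the digit $\lfloor q'\theta\lambda\rfloor\bmod q'$ gives (ii) and preserves (i). ∎

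### 6.3 The Schedule

At the position $p$ of $(k,l)$, consider the progression

$$E_p=\{\delta\in\mathbb Z:|b\delta-\langle s_k,v\rangle|<b\text{ for some }v\in V(t^p)\}.$$

Extend $\lambda_k$ to $\mathbb Z^d$ by its defining formula. It maps each translate of $V(t^p)$ into a translate of $E_p$.

An element of $E_p\cap S_l\mathbb Z$ arises from some $v\in V\cap P_k^{(15)}$, and this set is $\preceq V\cap P_k$. By Lemma 4, it is covered by $O(a_l)$ translates of $K_k$. Each translate contributes $O(1)$ values of $\delta$, so $|E_p\cap S_l\mathbb Z|=O(a_l)$.

Apply Lemma 5 with $\Lambda=\lambda_k(D)$ and $h_l=\max(1,\lfloor a_l/6\rfloor)$. Composing its digits with $\lambda_k$ gives a key $\kappa_p(x)$. Sort the iterations by $(\kappa_{3L},\dots,\kappa_1)$.

**Counting loads:** In every set of cache $l$, reserve $h_l$ ways for each reference. Let $p$ be the position of $(k,l)$. While $(\kappa_{3L},\dots,\kappa_p)$ is constant, all lines used by reference $k$ fit in its reserved ways. Its loads are therefore at most the number of values taken on $D$ by

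$$(\kappa_{3L},\dots,\kappa_p,\lambda_k).$$

This tuple takes $O(1)$ values on any translate of $U=U_k(t^p)$, because $U\preceq K_k$ and $U\subseteq V(t^{p'})$ for every $p'\ge p$. By Lemma 1(c), $O(F/|U|)$ translates of $U$ cover $D$. Lemma 4 now bounds the loads by $O(F/2^{r_l})$.

**LRU:** Sleator and Tarjan [21] proved that LRU with $a$ slots incurs at most $a/(a-a'+1)$ times the optimal cost with $a'\le a$ slots, plus $a'$. Apply this to each set with $a'=3h_l$. The ratio is at most 3. If a set sees at most $a_l$ distinct lines, LRU is optimal there. Otherwise the additive term is below the number of compulsory misses. This proves Theorem 2(a). ∎

The bound also holds if a level sees only the misses of the preceding level, since deleting accesses cannot increase the optimal paging cost.

## 7 PUTTING THE BOUNDS TOGETHER

It remains to prove the upper bound of Theorem 1. Take $L=1$, number the references so that $R=R_{123}$, and order them as $1,2,3$. We satisfy (3)–(5), up to $O(1)$, with $r=\log R$.

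Put $\nu=\log n(Z_1)$ and

$$e_3=\log n_{12}-\dim K_0,\qquad e_2=\log n_{13}-\dim K_0,\qquad z=(\nu-\dim K_0-e_2-e_3)^+.$$

The sum $\dim K_0+e_2+e_3$ is $\lesssim\dim(K_{12}+K_{13})\lesssim\dim Z_1$. It also equals $\log n_{12}+e_2\lesssim\log n_{12}+\gamma_2(Z_1)$, and the same holds with 2 and 3 exchanged. So this sum is $\lesssim\nu$, and

$$e_3+z\approx\nu-\log n_{13},\qquad e_2+z\approx\nu-\log n_{12}.\tag{11}$$

Define three vectors, with unlisted coordinates equal to zero.

- $t^1$ has the above $e_2,e_3$, together with $z_1=z$ and $f_1=(r-\nu)^+$.
- $t^2$ extends $t^1$ by $e_1=\dim K_{23}-\dim K_0$, $z_2=z$ and $f_2=(r-\dim K_{23}-e_3-z)^+$.
- $t^3$ extends $t^2$ by $f_3=\dim K_3$.

**Nesting and reuse:** Constraints (3) and (4) follow from the definitions and $r\le\min_k\dim K_k$, once we show

$$\dim K_{23}+e_3+z\lesssim\dim Z_2.$$

We have $\dim Z_2-\dim K_{23}=(Z_2\mid K_3)\approx(Z_1\mid K_3)=(Z_1\mid K_{13})$. By (11), it suffices to prove $\nu-\log n_{13}\lesssim(Z_1\mid K_{13})$.

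This is immediate if $n_{13}=|K_{13}|$. Otherwise, (1) and $K_{12}\subseteq P_2$ give

$$\begin{aligned}\nu-\log n_{13}&\le\log n_{12}-\dim K_0+\gamma_2(Z_1)-\gamma_2(K_{13})\\&\lesssim(K_{12}\mid K_{13})+(Z_1\mid K_{13}+P_2)\\&\lesssim(K_{12}\mid K_{13})+(Z_1\mid K_{13}+K_{12})\approx(Z_1\mid K_{13}).\end{aligned}$$

**Capacity:** For reference 3 at $t^3$, we have $e_3\le\gamma_3(K_{12})$. By (2) and (11),

$$\begin{aligned}e_3+z&\lesssim\gamma_3(Z_1)\approx\gamma_3(Z_2),\\ e_3+z+f_1&\approx\max(r,\nu)-\log n_{13}\lesssim\gamma_3(K_1),\\ e_3+z+f_2&=\max(e_3+z,\ r-\dim K_{23})\lesssim\gamma_3(K_2).\end{aligned}$$

If $f_1$ or $f_2$ is zero, these imply the last constraint of (5). Otherwise, the last term of (2) gives

$$e_3+z+f_1+f_2=2r-\nu-\dim K_{23}\le\gamma_3(K_1+K_2).$$

For reference 2 at $t^2$, the same argument bounds $e_2$, $e_2+z$ and $e_2+z+f_1$. Its other constraints follow because $z_3=f_3=0$. For reference 1 at $t^1$, every left side of (5) is zero.

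Theorem 2(a) now gives a digit schedule with $O(F/R)$ LRU misses. This completes the proof of Theorem 1. ∎

## 8 COMPARISON WITH THE IDEAL CACHE AND RECTANGULAR TILING

This section uses $b=1$, as the model in [1] does.

**CNN layers:** Take unit stride and the NCHW and KCRS layouts, possibly padded. Then $K_{Out}$ consists of displacements in $c,r,s$, and $K_{Ker}$ of displacements in $n,h,w$. The set $K_{In}$ combines displacements in $k$ with opposite displacements in $(h,r)$ and in $(w,s)$. All pairwise intersections are trivial, so

$$R_{123}=\min\Big\{|K_1|,|K_2|,|K_3|,\ c_2(K_1),c_3(K_1),c_3(K_2),\ \sqrt{n(Z_1)\,c_3(K_1+K_2)}\Big\}.\tag{12}$$

When the kernel is no larger than the output image, $|Z_1|=\Theta(N_rN_s)$. Setting $S=1$ then recovers the unit-stride bound of Demmel and Dinh [5]. With several sets, the answer can be very different.

**Corollary 1.** *If the address distance between consecutive channels is a multiple of $S$ in both $In$ and $Out$, then every schedule incurs $\Omega(F/(aN_rN_s))$ misses, however large $S$ is.*

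*Proof.* Both $c_{In}(K_{Out})$ and $c_{Out}(K_{In})$ are $O(aN_rN_s)$. One of them occurs in (12) under every numbering. ∎

**Matrix multiplication:** This is the case of a $1\times1$ kernel and a single image.

**Corollary 2.** *For $N\times N$ row-major matrices with a common leading dimension $m\ge N\ge S$,*

$$Q^*=\Theta\Big(N^2+\frac{N^3}{\sqrt{aS}}+\frac{N^3\gcd(m,S)}{aS}\Big).$$

*Proof.* The sets $K_j$ lie along the three axes, and $Z_1=\{0\}$. An axis has usable capacity $\Theta(aS)$ in an array where its stride is 1, and $\Theta(aS/\gcd(m,S))$ where its stride is $m$. Reference 3 has one axis of each kind, and $c_3(K_1+K_2)=\Theta(aS)$. Substitute in (12). ∎

The misses of blocked matrix multiplication are known to vary erratically with the leading dimension [7]. Corollary 2 shows that, up to a constant factor, only the dependence on the greatest common divisor is unavoidable in this range.

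**Rectangular tiling:** Call a schedule *rectangular* if it arises by cutting the box in two along an axis, running one part before the other, and recursing. This includes the tilings of [1] with any number of levels, tile sizes and loop permutations. It also includes the usual cache-oblivious recursion.

**Corollary 3.** *In Corollary 2, let $m=N=S+1$ and $S\ge4a$. Then $Q^*=\Theta(N^3/\sqrt{aS})$, but every rectangular schedule on this layout incurs at least $N^3/(8a)$ misses.*

*Proof.* Stop the recursion at the first box with a side shorter than $4a$. The stopped boxes partition $D$. Since a cut changes only one side, each stopped box has two other sides $T,T'\ge4a$.

The array indexed by those two sides contributes $TT'$ elements. They occupy fewer than $T+T'$ sets, because $m\equiv1\pmod S$. Executing the box therefore requires at least $TT'-a(T+T')\ge TT'/2$ loads. This is at least its volume divided by $8a$. ∎

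**Two levels:** On fully associative caches, nested tiling of matrix multiplication is optimal at all levels at once, up to constants. Conflicts can rule this out for every schedule.

**Corollary 4.** *Take two $a$-way caches with $S_1$ dividing $S_2=N$, where $a\le N$. Consider $C[i,j]\mathrel{+}=A[k,i]B[k,j]$ on $N\times N$ row-major matrices, with leading dimension $N$ for $A,B$ and $N+1$ for $C$. The optimum for level $l$ alone is $\Theta(N^3/\sqrt{aS_l})$. Yet every schedule satisfies*

$$Q_1=\Omega\Big(\frac{N^3}{a\log^6N}\Big)\qquad\text{or}\qquad Q_2=\Omega\Big(\frac{N^3}{\sqrt{aS_1}\,\log^6N}\Big).$$

*Proof.* The last term of (12) is $O(\sqrt{aS_l})$ under every numbering, and the numbering $A,B,C$ attains this value.

For the trade-off, take the feasible point from Theorem 2(b). All its $e$ and $z$ coordinates vanish. If $r_1\le\log a$, the first alternative holds. Otherwise $f_C>\log a$ at the position of $(C,1)$.

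The $k$-axis reaches only one set in each of $A$ and $B$. So (5) forces $f_C\le\log a$ at the positions of $(A,2)$ and $(B,2)$, and both positions precede $(C,1)$. At $(C,1)$ we then have $2r_2\le f_A+f_B\lesssim\log(aS_1)$. ∎

Up to logarithmic factors, either the first cache gives no more reuse than its associativity, or the second gives no more than a cache the size of the first.

## 9 LIMITS OF ANALYTICAL MODELING

Now allow any number of references, each subscripted by a list of distinct loop indices. On a fully associative cache, the optimal exponent for such a nest comes from a linear program [6]. With conflicts, no comparable description exists.

**Theorem 3.** *The following problem is undecidable. The input is an integer $k$ and a nest of $n+1$ loops of common extent $q$. The nest accesses $m$ dense row-major arrays, each subscripted by distinct loop indices, with total size $\Theta(q^n)$. The cache has $b=1$, $S=q^k$ and $a=m$. The question is whether $Q^*=q^{n+o(1)}$ as $q\to\infty$.*

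A matroid is *almost entropic* if its rank function is a limit of joint entropy functions $Y\mapsto H(X_Y)$ of finitely valued random variables. Such limits form a closed convex cone [22]. Yashfe [23] proved that no algorithm decides whether a finite matroid is almost entropic. We reduce from this problem. Constants in the proof may depend on the matroid.

*Proof.* Take a matroid of rank $k\ge1$ on $E=\{1,\dots,n\}$. We may assume that it has an element of rank zero, since adding one does not change whether it is almost entropic. Every hyperplane, meaning a maximal set of rank $k-1$, then has at least $k$ elements.

Use loops $x_1,\dots,x_n,\tau$ and the following arrays.

- For each basis $I$, the array $A_I$ is subscripted by all the $x_i$, with $x_I$ last.
- For each hyperplane $J$, the array $B_J$ is subscripted by $\tau$ and then $x_J$, with a basis $I_J$ of $J$ last.

In each array, the cache set and the last $k$ subscripts determine each other. These subscripts never include $\tau$.

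**Few misses imply almost entropic:** Suppose schedules with $Q=q^{n+o(1)}$ exist. Call an iteration *bad* if one of its $B$-spans is at least as long as one of its $A$-spans.

The iterations served by one $A_I$-residency have the same $x$ and distinct $\tau$. They use distinct elements of $B_J$, all in one set. Lemma 2 shows that there are only $O(Q)=o(F)$ bad iterations.

Among the others, choose a set $D'$ of size $\Omega(F/\log F)$ on which the shortest $A$-span has length in a fixed range $[2^\mu,2^{\mu+1})$. Let $(X,\tau)$ be uniform on $D'$, and let $\omega$ be its aligned window of length $2^\mu$. Define

$$h(Y)=H(X_Y\mid\tau,\omega)/\log q.$$

This function lies in the cone above, and $h(\{i\})\le1$.

Lemma 2 gives $H(X\mid X_I,\omega)\le\log 2a$. Hence $h(E)-h(I)=o(1)$ for every basis $I$. Each $B$-span used by $D'$ meets at most three windows, so $H(X_J,\tau,\omega)\le\log3Q$. Hence $h(E)-h(J)\ge1-o(1)$ for every hyperplane $J$.

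Pass to a subsequential limit, again denoted $h$. For a basis $I$ and $i\in I$, let $J_i$ be the hyperplane spanned by $I\setminus\{i\}$. Adding $i$ to $J_i$ increases $h$ by at least 1. By submodularity, so does adding $i$ to any subset of $J_i$. Thus $h(Y)=|Y|$ for independent $Y$, and $h(E)=k$.

For arbitrary $Y$, monotonicity gives $h(Y)\ge\operatorname{rank}Y$. Extend a basis of $Y$ to a basis $I$, and add the new elements to $Y$ one at a time. Each step increases $h$ by at least 1, and the final value is $k$. So $h(Y)\le\operatorname{rank}Y$. Therefore $h$ is the rank function, and the matroid is almost entropic.

**Almost entropic implies few misses:** Fix a small $\varepsilon>0$, and take random variables whose joint entropies are within $\varepsilon$ of the ranks. Form $N=\lfloor\log q/(1+2\varepsilon)\rfloor$ independent copies. Let $\mathcal T$ be the set of outcomes $\xi$ such that

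$$2^{-N(\operatorname{rank}Y+2\varepsilon)}\le\Pr(\xi_Y)\le2^{-N(\operatorname{rank}Y-2\varepsilon)}\quad\text{for all }Y\subseteq E.$$

For large $q$, the law of large numbers gives $\Pr(\mathcal T)\ge1/2$. Three properties follow.

1. We have $|\mathcal T|\ge q^{k-O(\varepsilon)}$.
2. The projection of $\mathcal T$ on $Y$ has at most $q^{\operatorname{rank}Y+O(\varepsilon)}$ elements, and each single coordinate takes at most $q$ values.
3. If $Y'\subseteq Y$ have equal rank, each value in the projection on $Y'$ has at most $q^{4\varepsilon}$ extensions in the projection on $Y$.

Relabel the coordinate values so that $\mathcal T\subseteq(\mathbb Z/q\mathbb Z)^n$. By a union bound, $O(q^n\log q/|\mathcal T|)$ random translates cover this group with positive probability. Assign each $x$ to one translate containing it.

Within a translate, number the extensions of each $x_I$ to $x$, and the extensions of each $x_{I_J}$ to $x_J$. Split the assigned points according to their $m$ numbers. This gives $q^{n-k+O(\varepsilon)}$ parts in total. In each part, $x_I$ determines $x$ and $x_{I_J}$ determines $x_J$.

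Execute one part at a time, with $\tau$ as the outer loop within the part. Reserve one way per set for each array. Every element of $A_I$ is loaded once. Each $B_J$ needs at most $q^{k-1+O(\varepsilon)}$ loads per part and per value of $\tau$. The total is $q^{n+O(\varepsilon)}$, and $\varepsilon$ was arbitrary. ∎

## 10 RELATED WORK

**Communication bounds:** Hong and Kung [2] introduced I/O lower bounds based on dividing an execution into segments. Christ et al. [3] and Demmel and Rusciano [4] developed bounds and tilings for affine nests. Demmel and Dinh [5, 6] handled arbitrary loop bounds for CNNs and projective nests. These arguments use the total capacity on one time scale. Ours uses the capacity of each set, with a separate time scale for each reference and level.

**Conflict misses:** The closest tiling work is that of Frumkin and Van der Wijngaart [10] and of Adjiashvili, Haus and Tate [11]. The former use reduced lattice bases. The latter formulate miss minimization over iteration orders and evaluate lattice tiles experimentally. Carter and Gatlin [12] studied lower bounds for bit-reversal permutations on realistic hierarchies. We know of no earlier tight bound for arbitrary strides and associativity, even for matrix multiplication.

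**Copying and padding:** Sen, Chatterjee and Dumir [13] showed that explicit copying can emulate an ideal cache with constant overhead. Hong et al. [14] compute paddings that remove conflicts for given tiles. Theorem 1 identifies when changing the layout is necessary and when reordering is enough.

**Several levels:** Bilardi and Peserico [15] constructed computation graphs that have no schedule optimal for all hierarchies. Smith and van de Geijn [16] discuss tension between cache levels within a family of matrix multiplication algorithms. Corollary 4 gives a polynomial obstruction for all schedules of matrix multiplication on a fixed layout.

**Entropy and functional dependencies:** Sec. 9 treats freedom from conflicts as a functional dependency, in which the set determines the element. The link between such dependencies and entropy is familiar from bounds on database queries [24, 25]. Encoding matroids by dependencies is familiar from network coding [26]. The underlying undecidability theorem is Yashfe's [23].

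## 11 DISCUSSION

The results are asymptotic. The covering arguments give large constants, and we have not implemented the schedules or accounted for the cost of enumerating their iterations. Theorem 2(b) loses a polylogarithmic factor when it fixes the residency lengths. Sec. 4 avoids this loss for one cache, and we do not know whether it can be avoided for several.

The model is sequential and assumes modulo indexing of the given addresses. It does not cover hashed last-level caches, address translation, or different line sizes at different levels. Packing an array beforehand into another affine layout is covered by applying the theorems to the new strides and adding the cost of the copy. Theorem 3 uses unboundedly many references, so the case of four references remains open.

## 12 CONCLUSION

For CNN layers and other three-reference nests with fixed layouts, conflict misses admit an analytical description over all iteration orders. Six explicit expressions determine the optimum for one cache up to a constant factor. Linear programs determine the trade-off across a hierarchy up to a polylogarithmic factor. Attaining the optimum can require leaving the space of rectangular tilings, and for unrestricted nests even its exponent is undecidable.

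## REFERENCES

[1] R. Li, Y. Xu, A. Sukumaran-Rajam, A. Rountev, P. Sadayappan. Analytical characterization and design space exploration for optimization of CNNs. ASPLOS, 2021.

[2] J.-W. Hong, H. T. Kung. I/O complexity: The red-blue pebble game. STOC, 1981.

[3] M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. arXiv:1308.0068.

[4] J. Demmel, A. Rusciano. Parallelepipeds obtaining HBL lower bounds. arXiv:1611.05944.

[5] J. Demmel, G. Dinh. Communication-optimal convolutional neural nets. arXiv:1802.06905.

[6] G. Dinh, J. Demmel. Communication-optimal tilings for projective nested loops with arbitrary bounds. arXiv:2003.00119.

[7] M. Lam, E. Rothberg, M. Wolf. The cache performance and optimizations of blocked algorithms. ASPLOS, 1991.

[8] S. Ghosh, M. Martonosi, S. Malik. Cache miss equations: A compiler framework for analyzing and tuning memory behavior. ACM TOPLAS, 1999.

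[9] S. Chatterjee, E. Parker, P. Hanlon, A. Lebeck. Exact analysis of the cache behavior of nested loops. PLDI, 2001.

[10] M. Frumkin, R. Van der Wijngaart. Efficient cache use for stencil operations on structured discretization grids. arXiv:cs/0007027.

[11] D. Adjiashvili, U.-U. Haus, A. Tate. Model-driven automatic tiling with cache associativity lattices. arXiv:1511.05585.

[12] L. Carter, K. S. Gatlin. Towards an optimal bit-reversal permutation program. FOCS, 1998.

[13] S. Sen, S. Chatterjee, N. Dumir. Towards a theory of cache-efficient algorithms. J. ACM, 2002.

[14] C. Hong et al. Effective padding of multidimensional arrays to avoid cache conflict misses. PLDI, 2016.

[15] G. Bilardi, E. Peserico. A characterization of temporal locality and its portability across memory hierarchies. ICALP, 2001.

[16] T. Smith, R. van de Geijn. The MOMMS family of matrix multiplication algorithms. arXiv:1904.05717.

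[17] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.

[18] A. Barvinok, K. Woods. Short rational generating functions for lattice point problems. J. Amer. Math. Soc., 2003.

[19] R. Rado. A theorem on independence relations. Quart. J. Math., 1942.

[20] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.

[21] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. Commun. ACM, 1985.

[22] R. Yeung. *Information Theory and Network Coding*. Springer, 2008.

[23] G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302.

[24] G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. J. ACM, 2012.

[25] T. Gogacz, S. Toruńczyk. Entropy bounds for conjunctive queries with functional dependencies. ICDT, 2017.

[26] R. Dougherty, C. Freiling, K. Zeger. Networks, matroids, and non-Shannon information inequalities. IEEE Trans. Inf. Theory, 2007.
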